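\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Global Convergence of the Inverse-Depth Extended Kalman Filter with Noisy Images and Known, Dithered Camera Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the extended Kalman filter (EKF) for the perspective dynamical system (PDS) is analyzed when the images are noisy. The feature point is static and stays in a compact region in front of the camera, the camera motion is known, and the filter uses camera-centered inverse-depth coordinates with no process noise. The image noise is independent and identically distributed, with zero mean, any finite variance, and zero in its support. If the camera position carries an arbitrarily small random dither parallel to the image plane, the unmodified EKF is shown to converge almost surely from every initialization, unless it meets an exact division by zero. In open loop, that exception has probability zero for almost every initialization. To leading order, the error equals that of the Kalman filter linearized at the true state. Hence, in open loop and for Gaussian noise with covariance known up to scale, the EKF asymptotically attains the Cram\'er--Rao bound. For persistently exciting motion without dither, the same error expansion holds on almost every run in which the estimate and its covariance remain bounded, and it holds almost surely when a random restart rule is added.
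\end{abstract}

\section{Introduction}

A moving camera can recover the 3D position of a feature point from the way its image moves. When the camera motion is known, this structure from motion problem becomes state estimation for a perspective dynamical system (PDS), whose states are two image coordinates and the inverse depth. An online estimator for the PDS should converge from a poor initial guess and should average out the image noise as well as the data permit.

Kalman filtering is the classical approach \cite{matthies}. With bearing measurements, the extended Kalman filter (EKF) in Cartesian coordinates can diverge \cite{aidala}. Inverse range and inverse depth coordinates behave much better \cite{hammel,civera}, although failures involving negative depth are reported in \cite{parsley}. The general convergence theorems for the EKF assume a small initial error or a weak nonlinearity \cite{grizzle,bonnabel}, and the stochastic theorem in \cite{reif} also assumes small noise. In \cite{boberg}, a stochastic stability analysis bounds the asymptotic mean error of a robot-centered bearing-only filter.

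Nonlinear observers were developed to supply the missing guarantees. Under persistence of excitation (PE), local exponential convergence is proved in \cite{deluca} and global convergence in \cite{dani,hamel}. In \cite{rotithor}, which is the starting point of this paper, concurrent learning (CL) observers keep a history stack of past images and have an ultimately bounded error when PE is lost. Their bound contains terms due to the age of the stored data and to errors in the image derivatives. In \cite{yi}, global convergence is obtained under interval excitation. Where these works prove convergence to the true depth, the measurements are exact. With noisy bearings, the usual pseudo-linear rewriting of the measurement equation gives a biased estimate \cite{nardone}. Known remedies change the estimator, for instance through a modified gain \cite{speyer} or constrained least squares \cite{ho}.

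It is shown here that the EKF itself, in the coordinates used in \cite{rotithor}, can meet both requirements. Throughout, the point is static and stays in a compact region in front of the camera, the motion is known, and the filter has no process noise. Two cases are analyzed. In the first, the motion includes a lateral random dither of any fixed positive amplitude, as in continually disturbed adaptive control \cite{caines}. Apart from an exact division by zero, the EKF then converges almost surely from every initialization and at every noise level, for the noise laws of Assumption 2 (Theorem 1). No projection is used, and no bound on the estimate or covariance is assumed. For open-loop motion and Gaussian noise with covariance known up to scale, the filter is asymptotically efficient. In the second case the motion satisfies PE and need not be dithered. Then the filter can fail only by dividing by zero or becoming unbounded (Theorem 2), so a restart rule removes the failures (Corollary 1). To the author's knowledge, no global result was previously available for this filter with noisy images.

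The analysis treats the EKF as a history stack in which every image is transported exactly to the present frame. The stack contains a term that cancels the pseudo-linear bias, much as the correction used in renormalization \cite{kanatani} and in \cite{ho} does. The difficulty is that the filter weights each image according to its own estimate, and the weights have no a priori bound. They are controlled through a monotone determinant, in the spirit of the least squares analysis of Lai and Wei \cite{laiwei}.

\section{Sampled Perspective Camera Model}

Let $m_k=[X_k\;Y_k\;Z_k]^T$ be the coordinates of a static point in the camera frame at image $k$. Integrating the camera velocities gives $m_k=\Phi_km_{k-1}+v_k$, with a known rotation $\Phi_k$ and a known translation $v_k$. Put $s_k=[X_k\;Y_k]^T/Z_k$, $\chi_k=1/Z_k$ and $\xi_k=[s_k^T\;\chi_k]^T$. The exactly sampled PDS is
\begin{gather}
\xi_k=f_k(\xi_{k-1}),\qquad y_k=s_k+R^{1/2}\nu_k,\label{eq:pds}\\
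f_k(s,\chi)=\frac{[\bar m_1\;\bar m_2\;\chi]^T}{\bar m_3},\qquad
\bar m=\Phi_k\begin{bmatrix}s\\1\end{bmatrix}+\chi v_k.\nonumber
\end{gather}
Here $R\succ0$ is the noise covariance assumed by the filter. It need not be correct, since $\nu_k$ is not required to have identity covariance.

The motion may be random and may depend on past images. Let $(\F_k)$ be a filtration such that $\F_k$ contains the initialization, the motion and noise up to image $k$, and also $\Phi_{k+1}$ and $Z_{k+1}$. A quantity with index $k$ is called \emph{predictable} if it is $\F_{k-1}$-measurable.

\textbf{Assumption 1}: For constants $\bar s>0$ and $0<\underline\chi<\bar\chi$, the true state remains in $\mathcal Y=\{|s|\le\bar s,\ \underline\chi\le\chi\le\bar\chi\}$.

\textbf{Assumption 2}: Each $\nu_k$ is independent of $(\F_{k-1},s_k)$. The $\nu_k$ share one law, which has zero mean and finite variance and gives positive probability to every neighborhood of zero.

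Let $O_k=\Phi_k\cdots\Phi_1$, with $O_0=I$. A point displaced from the true one by $u$ in the initial frame has, at image $k$, the state
\begin{equation}
\xi_k+\frac{J_ku}{1+h_k^Tu},\label{eq:chart}
\end{equation}
where
\[
J_k=\chi_k\begin{bmatrix}I_2&-s_k\\0&-\chi_k\end{bmatrix}O_k,\qquad h_k=\chi_kO_k^T[0\;0\;1]^T.
\]
With $C_0=[I_2\;0]$, define
\[
A_k=R^{-1/2}C_0J_k,\qquad\Gamma_k=\sum_{j=1}^kA_j^TA_j.
\]
The kernel of $A_k$ is spanned by the unit vector $n_k$ along the viewing ray $O_k^T[s_k^T\;1]^T$. One of the following two excitation conditions is used in each result.

\textbf{Assumption 3} (dither): The conditional law of $s_k$ given $\F_{k-1}$ has a density bounded by a fixed constant.

\textbf{Assumption 4} (PE): The sequence $s_k$ is predictable, and there are constants $T\in\mathbb N$ and $\mu>0$ such that $\Gamma_{k+T}-\Gamma_k\succeq\mu I$ for all $k$.

\begin{remark}
Suppose that the camera is shifted, parallel to its image plane, from a predictable nominal pose by an independent vector that is uniform on a disc of any fixed radius. Then Assumption 3 holds. The nominal camera may stand still or move along the viewing ray, which are the motions of concern in \cite{rotithor}. The shift is part of the known motion. Assumption 4 says that, in every $T$ consecutive images, two viewing lines differ by at least a fixed angle.
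\end{remark}

\textbf{Problem Definition:} Given the motion and the noisy measurements in (\ref{eq:pds}), determine whether the EKF recovers $\xi_k$ from an arbitrary initialization, and with what accuracy.

\section{Inverse-Depth Extended Kalman Filter}

From any $\hat\xi_0\in\mathbb R^3$ and $\Sigma_0\succ0$, the filter computes
\begin{align*}
\hat\xi_k^-&=f_k(\hat\xi_{k-1}),\qquad\Sigma_k^-=F_k\Sigma_{k-1}F_k^T,\\
\Sigma_k^{-1}&=(\Sigma_k^-)^{-1}+C_0^TR^{-1}C_0,\\
\hat\xi_k&=\hat\xi_k^-+\Sigma_kC_0^TR^{-1}(y_k-C_0\hat\xi_k^-),
\end{align*}
where $F_k$ is the Jacobian of $f_k$ at $\hat\xi_{k-1}$. Zero and negative inverse depth estimates are allowed. The filter \emph{halts} if the denominator in $f_k$ is exactly zero.

Define $p_k=J_k^{-1}(\hat\xi_k-\xi_k)$ and $P_k=J_k^{-1}\Sigma_kJ_k^{-T}$, define $p_k^-$ and $P_k^-$ likewise, and write $\Pi_k=(P_k^-)^{-1}$. Let $g_k=h_k-h_{k-1}$. By (\ref{eq:chart}), the prediction step becomes
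\begin{equation}
\begin{gathered}
p_k^-=p_{k-1}/\rho_k,\qquad\rho_k=1+g_k^Tp_{k-1},\\
P_k^-=\tilde F_kP_{k-1}\tilde F_k^T,\qquad\tilde F_k=(I-p_k^-g_k^T)/\rho_k,
\end{gathered}\label{eq:pred}
\end{equation}
and halting means $\rho_k=0$. With $r_k=A_kp_k^-$ and $S_k=I+A_kP_k^-A_k^T$, the update becomes
\begin{equation}
p_k=p_k^-+P_kA_k^T(\nu_k-r_k),\quad P_k^{-1}=\Pi_k+A_k^TA_k.\label{eq:upd}
\end{equation}
Set $w_0=1$ and $w_k=w_{k-1}/\rho_k^2$. The quantities $w_k$, $p_k^-$ and $P_k^-$ are predictable. For $(t,u)\in\mathbb R\times\mathbb R^3$, write $\tau_k=t+h_k^Tu$ and $|u|_\Pi^2=u^T\Pi u$, and define
\[
G_k(t,u)=w_k|u-\tau_kp_k|^2_{P_k^{-1}},\qquad\gamma_k=w_k^4/\det P_k.
\]

\begin{lemma}\label{lem:stack}
Let $\kappa_k=|\nu_k-r_k|^2_{S_k^{-1}}$. Until the filter halts,
\begin{gather}
G_{k-1}=w_k|u-\tau_kp_k^-|^2_{\Pi_k},\qquad\gamma_{k-1}=w_k^4\det\Pi_k,\label{eq:inv}\\
G_k=G_{k-1}+w_k\big(|A_ku-\tau_k\nu_k|^2-\kappa_k\tau_k^2\big),\label{eq:stack}\\
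\gamma_k=\gamma_{k-1}\det S_k\ge\gamma_{k-1}.\label{eq:gamma}
\end{gather}
\end{lemma}
\begin{IEEEproof}
From (\ref{eq:pred}), $\tilde F_k(u-\tau_{k-1}p_{k-1})=(u-\tau_kp_k^-)/\rho_k$. Also $1-g_k^Tp_k^-=1/\rho_k$, so $\det\tilde F_k=\rho_k^{-4}$. This gives (\ref{eq:inv}). Completing the square in (\ref{eq:upd}) yields
\begin{equation}
|u-p_k^-|^2_{\Pi_k}+|A_ku-\nu_k|^2=|u-p_k|^2_{P_k^{-1}}+\kappa_k.\label{eq:square}
\end{equation}
Replacing $u$ by $u/\tau_k$ and multiplying by $w_k\tau_k^2$ gives (\ref{eq:stack}). Finally, $\det P_k^{-1}=\det\Pi_k\det S_k$.
\end{IEEEproof}

\begin{remark}
The form $G_k$ is the history stack of the EKF. At $t=1$, the vector $A_ku-\tau_k\nu_k$ is the scaled pseudo-linear residual of the candidate point $u$. Its square contains the term $|\nu_k|^2\tau_k^2$, which causes the bias in \cite{nardone}. The EKF subtracts $\kappa_k\tau_k^2$, and $\kappa_k$ is close to $|\nu_k|^2$ once the estimate is accurate and the covariance is small.
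\end{remark}

\section{Stability Analysis for Dithered Motion}

\begin{definition}
The filter \emph{converges ideally} on a realization if it never halts, $\liminf_k\lambda_{\min}(\Gamma_k)/k>0$, and
\begin{align}
\hat\xi_k-\xi_k&=J_k\Gamma_k^{-1}\sum_{j=1}^kA_j^T\nu_j+O(k^{-3/5}),\label{eq:ideal}\\
\Sigma_k&=J_k\Gamma_k^{-1}J_k^T+O(k^{-5/4}).\label{eq:idealcov}
\end{align}
The implied constants may depend on the realization.
\end{definition}

The leading terms are those of the Kalman filter linearized at the unknown true state. The first is almost surely $O(k^{-\alpha})$ for every $\alpha<1/2$ on such realizations, so $\hat\xi_k-\xi_k\to0$.

\begin{theorem}
Let Assumptions 1--3 hold.

(i) For every initialization, almost surely the filter either halts or converges ideally.

(ii) If the motion and the noise do not depend on the initialization, then for Lebesgue almost every $(\hat\xi_0,\Sigma_0)$ the filter converges ideally with probability one.

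(iii) For the initializations in (ii), suppose also that the motion is independent of the noise and $\nu_k\sim\mathcal N(0,\sigma^2I)$ for some $\sigma>0$. Then $\sigma^{-1}\Sigma_k^{-1/2}(\hat\xi_k-\xi_k)$ converges in law to $\mathcal N(0,I)$, and $\sigma^2\Sigma_k$ is asymptotic to the Cram\'er--Rao bound for $\xi_k$ given the motion.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
Part (i) allows the camera to be steered using the estimate, provided that Assumptions 1 and 3 are maintained. During the transient, the estimate may pass behind the camera or come arbitrarily close to its focal plane. No bound on the length of the transient is claimed.
\end{remark}

\section{Stability Analysis for Persistently Exciting Motion}

Without dither, the following result excludes convergence to a wrong depth and bounded oscillation of the filter about the true depth.

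\begin{theorem}
Let Assumptions 1, 2 and 4 hold. For every initialization, the filter converges ideally almost surely on the event that it never halts and
\[
\sup_k\big(|\hat\xi_k|+|\hat\xi_k^-|+\|\Sigma_k^-\|\big)<\infty.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The remaining failures can be detected online. Fix $\Sigma^\circ\succ0$ and a threshold $L_0$. Whenever the filter halts or $|\hat\xi_k|+|\hat\xi_k^-|+\|\Sigma_k^-\|>L_0$, restart it with covariance $\Sigma^\circ$ and an independent estimate that is uniform on $\mathcal Y$.

\begin{corollary}
Let Assumptions 1, 2 and 4 hold, and let $L_0$ exceed a constant determined by $\Sigma^\circ$ and $\mathcal Y$. Then almost surely there are finitely many restarts, and (\ref{eq:ideal}) and (\ref{eq:idealcov}) hold.
\end{corollary}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Conclusion}

For a static point in a compact viewing region and known, laterally dithered camera motion, the inverse-depth EKF is shown to converge globally under the image noise of Assumption 2, barring an exact division by zero. It has the leading-order accuracy of a filter linearized at the true state. Under PE alone, the same conclusion is proved for bounded runs and for the restarted filter. Whether the unrestarted filter can be unbounded with positive probability under PE is not settled here. Process noise, uncertain camera motion, moving points and anchored inverse-depth parameterizations are also outside the analysis.

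\begin{thebibliography}{99}
\bibitem{matthies} L. Matthies, T. Kanade, and R. Szeliski, ``Kalman filter-based algorithms for estimating depth from image sequences,'' \emph{Int. J. Comput. Vis.}, vol. 3, 1989.
\bibitem{aidala} V. J. Aidala, ``Kalman filter behavior in bearings-only tracking applications,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 15, 1979.
\bibitem{hammel} V. J. Aidala and S. E. Hammel, ``Utilization of modified polar coordinates for bearings-only tracking,'' \emph{IEEE Trans. Autom. Control}, vol. 28, 1983.
\bibitem{civera} J. Civera, A. J. Davison, and J. M. M. Montiel, ``Inverse depth parametrization for monocular SLAM,'' \emph{IEEE Trans. Robot.}, vol. 24, 2008.
\bibitem{parsley} M. P. Parsley and S. J. Julier, ``Avoiding negative depth in inverse depth bearing-only SLAM,'' in \emph{Proc. IROS}, 2008.
\bibitem{grizzle} Y. Song and J. W. Grizzle, ``The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 5, 1995.
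\bibitem{bonnabel} S. Bonnabel and J.-J. Slotine, ``A contraction theory-based analysis of the stability of the extended Kalman filter,'' arXiv:1211.6624.
\bibitem{reif} K. Reif, S. G\"unther, E. Yaz, and R. Unbehauen, ``Stochastic stability of the discrete-time extended Kalman filter,'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\bibitem{boberg} A. Boberg, A. N. Bishop, and P. Jensfelt, ``Robocentric mapping and localization in modified spherical coordinates with bearing measurements,'' in \emph{Proc. ISSNIP}, 2009.
\bibitem{deluca} A. De Luca, G. Oriolo, and P. Robuffo Giordano, ``Feature depth observation for image-based visual servoing: Theory and experiments,'' \emph{Int. J. Robot. Res.}, vol. 27, 2008.
\bibitem{dani} A. P. Dani, N. R. Fischer, Z. Kan, and W. E. Dixon, ``Globally exponentially stable observer for vision-based range estimation,'' \emph{Mechatronics}, vol. 22, 2012.
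\bibitem{hamel} T. Hamel and C. Samson, ``Position estimation from direction or range measurements,'' \emph{Automatica}, vol. 82, 2017.
\bibitem{rotithor} G. Rotithor, D. Trombetta, R. Kamalapurkar, and A. Dani, ``Extension of full and reduced order observers for image-based depth estimation using concurrent learning,'' arXiv:2008.04809, 2020.
\bibitem{yi} B. Yi, C. Jin, and I. R. Manchester, ``Globally convergent visual-feature range estimation with biased inertial measurements,'' arXiv:2112.12325.
\bibitem{nardone} V. J. Aidala and S. C. Nardone, ``Biased estimation properties of the pseudolinear tracking filter,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 18, 1982.
\bibitem{speyer} T. L. Song and J. L. Speyer, ``A stochastic analysis of a modified gain extended Kalman filter with applications to estimation with bearings only measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
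\bibitem{ho} K. C. Ho and Y. T. Chan, ``An asymptotically unbiased estimator for bearings-only and Doppler-bearing target motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 54, 2006.
\bibitem{caines} P. E. Caines and S. Lafortune, ``Adaptive control with recursive identification for stochastic linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 29, 1984.
\bibitem{kanatani} K. Kanatani, ``Renormalization for unbiased estimation,'' in \emph{Proc. ICCV}, 1993.
\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol. 10, 1982.
\bibitem{dubins} L. E. Dubins and L. J. Savage, ``A Tchebycheff-like inequality for stochastic processes,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 53, 1965.
\bibitem{hall} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
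\end{thebibliography}

\appendix

The letters $C,c$ denote positive constants that depend only on $R$, the noise law and the constants in the assumptions. They may change from line to line. The norm of a quadratic form is the operator norm of its matrix, and a $3\times3$ matrix $N$ is identified with the form $(t,u)\mapsto u^TNu$. The letter $a$ denotes a finite stopping time, and statements about later steps are conditional on $\F_a$. All sums stop if the filter halts.

Three standard results are used. Let $\mathcal M_k$ be a sum of conditionally centered terms, and let $\langle\mathcal M\rangle_k$ be the sum of their conditional variances, assumed finite.
\begin{itemize}
\item The Dubins--Savage inequality \cite{dubins}: for $x,\beta>0$,
$\PP(\exists k:\mathcal M_k\ge x+\beta\langle\mathcal M\rangle_k)\le1/(1+x\beta)$.
\item The martingale strong law \cite{hall}: for each $\alpha>1/2$, almost surely $\mathcal M_k=O(1+\langle\mathcal M\rangle_k^\alpha)$.
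\item L\'evy's zero--one law: for $\mathcal S\in\F_\infty$, almost surely $\PP(\mathcal S\mid\F_k)\to1_{\mathcal S}$.
\end{itemize}

Assumption 1 gives
\begin{equation}
\|J_k^{\pm1}\|,\ |h_k|,\ \|A_k\|\le C,\qquad A_k^TA_k\succeq c(I-n_kn_k^T).\label{eq:geom}
\end{equation}
Under Assumption 3, every $\F_{k-1}$-measurable unit vector $z$ satisfies
\begin{equation}
\PP\big(|z^Tn_k|\le x\ \text{or}\ |A_kz|\le x\mid\F_{k-1}\big)\le Cx.\label{eq:sb}
\end{equation}
Indeed, for small $x$ the first event confines $s_k$ to a strip of width $Cx$ in a bounded disc. The second reduces to the first, because $|A_kz|\ge c|z'^Tn_k|$ for any unit vector $z'\perp z$. Thus, with $\bar A_k=\EE[A_k^TA_k\mid\F_{k-1}]$, either excitation assumption gives constants $T,\mu$ such that
\begin{equation}
\bar A_{k+1}+\dots+\bar A_{k+T}\succeq\mu I.\label{eq:pe}
\end{equation}

Suppose that a predictable rule selects at most $n$ steps. \emph{Quieting} them to level $\varepsilon$ means passing to the measure $\PP'$ with density $\prod1_{\{|\nu_j|\le\varepsilon\}}/\pi_\varepsilon$, where the product is over the selected steps and $\pi_\varepsilon=\PP(|\nu_1|\le\varepsilon)>0$. All other one-step conditional laws, including those of $s_j$, are unchanged, and $\PP\ge\pi_\varepsilon^n\PP'$.

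Write $V_k=|p_k|^2_{P_k^{-1}}$ and $q_k=G_k(1,0)=w_kV_k$. The definition of $G_k$ and (\ref{eq:inv}) give
\begin{gather}
\begin{aligned}
G_k(-h_k^Tu,u)&=w_ku^TP_k^{-1}u,\\
G_k(-h_{k+1}^Tu,u)&=w_{k+1}u^T\Pi_{k+1}u,
\end{aligned}\label{eq:restrict}\\
|p_k|^2\le V_k\|P_k\|=q_k/\lambda_{\min}(w_kP_k^{-1}).\label{eq:pV}
\end{gather}
Put $e_j=|r_j|^2_{S_j^{-1}}$ and $\ell_j=\|I-S_j^{-1}\|$. Then
\begin{equation}
\ell_j\le\min\{1,\ \log\det S_j,\ C\|P_j^-\|\}.\label{eq:ell}
\end{equation}
The increment in (\ref{eq:stack}) is $w_j$ times
\begin{equation}
|A_ju|^2+U_j+\big(\nu_j^T(I-S_j^{-1})\nu_j-e_j\big)\tau_j^2,\label{eq:inc}
\end{equation}
where $U_j=2\tau_j^2\nu_j^TS_j^{-1}r_j-2\tau_j\nu_j^TA_ju$. The form $U_j$ is linear in $\nu_j$, and $\|U_j\|\le C|\nu_j|(1+\sqrt{e_j})$. For a finite set $\mathcal I$ of steps, define
\begin{gather*}
W_{\mathcal I}=\sum_{\mathcal I}w_j,\quad N_{\mathcal I}=\sum_{\mathcal I}w_jA_j^TA_j,\quad E_{\mathcal I}=\sum_{\mathcal I}w_je_j,\\
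\Xi_{\mathcal I}=\Big(\Big\|\sum_{\mathcal I}w_jU_j\Big\|+\sum_{\mathcal I}w_j\ell_j|\nu_j|^2-\tfrac12E_{\mathcal I}\Big)^+.
\end{gather*}
The subscript $a,k$ stands for $\mathcal I=(a,k]$. The quantity $\Xi$ measures the effect of the noise, and it is subadditive over disjoint sets.

\begin{lemma}\label{lem:noise}
(i) For $k\ge a$,
\begin{gather*}
q_k+\tfrac12E_{a,k}\le q_a+\Xi_{a,k},\\
\|G_k-G_a-N_{a,k}\|\le C(q_a+\Xi_{a,k}).
\end{gather*}

(ii) If $|\nu_j|\le\varepsilon\le1$, then $\Xi_{\{j\}}\le C\varepsilon w_j$.

(iii) Let $\mathcal I$ be a predictably chosen set of unquieted steps after $a$ on which $w_j\le\bar w$, and let $\mathcal I_k=\mathcal I\cap(a,k]$. Let $\bar w$, $x>0$ and $0<\beta\le1/2$ be $\F_a$-measurable. Except with probability
\[
\frac{C\bar w}{\beta x}+\frac Cx\,\EE\sum_{\mathcal I}w_j\ell_j,
\]
both $\Xi_{\mathcal I_k}$ and $\|N_{\mathcal I_k}-\sum_{\mathcal I_k}w_j\bar A_j\|$ are at most $2x+\beta W_{\mathcal I_k}$ for all $k$.

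(iv) One has $\|G_k\|\le\|G_{k-1}\|+Cw_k(1+|\nu_k|^2)$. Almost surely, either the filter halts or $\sum_kw_k=\infty$.
\end{lemma}
\begin{IEEEproof}
(i) Sum (\ref{eq:inc}) at $(1,0)$ to obtain the first inequality. Since $q_k\ge0$, it gives $E_{a,k}\le2(q_a+\Xi_{a,k})$. By (\ref{eq:inc}), the norm in the second inequality is at most $C(\Xi_{a,k}+E_{a,k})$.

(ii) Use $C\varepsilon\sqrt{e_j}-e_j/2\le C^2\varepsilon^2/2$.

(iii) Given $(\F_{j-1},s_j)$ with $j\in\mathcal I$, each entry of $w_jU_j$ is centered and has variance at most $C\bar ww_j(1+e_j)$. Apply the Dubins--Savage inequality to every entry with both signs. Except with probability $C\bar w/(\beta x)$, for all $k$,
\[
\Big\|\sum_{\mathcal I_k}w_jU_j\Big\|\le x+\beta(W_{\mathcal I_k}+E_{\mathcal I_k}).
\]
The terms $w_j(A_j^TA_j-\bar A_j)$ are treated in the same way, with variances at most $C\bar ww_j$. Markov's inequality bounds the probability that $\sum_{\mathcal I}w_j\ell_j|\nu_j|^2>x$.

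(iv) The norm bound follows from (\ref{eq:stack}), since $G_k\succeq0$ and $\kappa_k\ge0$. On the event $\sum w_k<\infty$, the nonnegative terms $w_k|\nu_k|^2$ have summable conditional means, so they are almost surely summable. Then $\|G_k\|$ is bounded. If the filter never halts, this contradicts $\gamma_0\le\gamma_k=w_k\det(w_kP_k^{-1})\le Cw_k\|G_k\|^3$.
\end{IEEEproof}

\begin{lemma}\label{lem:capture}
Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. For each $L\ge1$ there are $\varepsilon_L,\theta_L>0$ with the following property. If $\|P_a\|\le L$ and $V_a\|P_a\|\le\varepsilon_L$, then with probability at least $\theta_L$ the filter converges ideally, and $|p_k|,|p_k^-|\le1$ and $\|P_k^-\|\le4L$ for all $k>a$.
\end{lemma}
\begin{IEEEproof}
Rescale the weights so that $w_a=1$. Since $G_a^{1/2}$ is a seminorm, for every $j$,
\begin{equation}
\big|G_a(-h_j^Tu,u)^{1/2}-|u|_{P_a^{-1}}\big|\le C\sqrt{q_a}\,|u|.\label{eq:shift}
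\end{equation}
A small constant $\delta>0$, independent of $L$, is fixed in Step 2.

\emph{Step 1: shrinking the covariance.} Put $\varepsilon=\varepsilon_L$ and $d=1/\|P_a\|\ge1/L$, so that $q_a\le\varepsilon d$. Quiet the next $n$ steps to level $\varepsilon$. While the weights lie in $[1/2,2]$, Lemma \ref{lem:noise} gives
\[
q_k+\|G_k-G_a-N_{a,k}\|\le CnL\varepsilon d.
\]
If $\varepsilon$ is small in terms of $n$ and $L$, then (\ref{eq:shift}) gives
\[
G_k(-h_j^Tu,u)\ge\tfrac12d|u|^2+u^TN_{a,k}u,\quad j=k,k+1.
\]
Hence $|p_k|^2\le V_k\|P_k\|\le CnL\varepsilon$. For small $\varepsilon$, induction using (\ref{eq:pred}) keeps the weights in $[1/2,2]$ for all $n$ steps, and the stated bounds on $p_k$, $p_k^-$ and $P_k^-$ hold there.

For large $n$, (\ref{eq:pe}) and Chebyshev's inequality give $\Gamma_{a+n}-\Gamma_a\succeq cnI$ with $\PP'$-probability at least $1/2$. Then $\|P_{a+n}\|\le C/n$. Choosing first $n$ and then $\varepsilon$ gives $(1+V_{a+n})\|P_{a+n}\|\le\delta$ with $\PP$-probability at least $\pi_\varepsilon^n/2$.

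\emph{Step 2: stability of the weights.} Rename this time $a$, and rescale again so that $w_a=1$. Let $d_k=1/\|P_a\|+k-a$. Then $d_a\ge1/\delta$ and $q_a\le\delta d_a$. Consider the predictable set
\[
\mathcal I=\{j>a:\ \tfrac12\le w_j\le2,\ \|P_j^-\|\le d_{j-1}^{-1/2}\}.
\]
For each $d=2^id_a$ with $i\ge1$, apply Lemma \ref{lem:noise}(iii) to $\{j\in\mathcal I:d_j\le d\}$, with $x=d^{3/4}$ and $\beta=d^{-1/4}$. By (\ref{eq:ell}), the sum of $w_j\ell_j$ over this set is at most $C\sqrt d$. The exceptional probabilities therefore add up to at most $C\delta^{1/4}\le1/2$. The rest of the proof takes place outside these exceptional events.

It is shown by induction that all steps belong to $\mathcal I$. Suppose $(a,k]\subset\mathcal I$. Then $\Xi_{a,k}\le Cd_k^{3/4}$. For small $\delta$, Lemma \ref{lem:noise}(iii) and (\ref{eq:pe}) also give
\[
H_k:=P_a^{-1}+N_{a,k}\succeq cd_kI.
\]
Put $\epsilon_k=(\delta d_a/d_k)^{1/4}$, which dominates both $d_k^{-1/4}$ and $(q_a/d_k)^{1/2}$. By (\ref{eq:shift}) and Lemma \ref{lem:noise}(i), for $j=k,k+1$,
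\begin{equation}
|G_k(-h_j^Tu,u)-u^TH_ku|\le C\epsilon_k\,u^TH_ku.\label{eq:compare}
\end{equation}
The same estimates hold at all times between $a$ and $k$.

By (\ref{eq:restrict}) and (\ref{eq:compare}), for $a<j\le k$ the matrix $P_j^-$ lies between $(1\pm C\epsilon_{j-1})w_jH_{j-1}^{-1}$. Since $\det(I+w_jA_jH_{j-1}^{-1}A_j^T)=\det H_j/\det H_{j-1}$, it follows from (\ref{eq:gamma}) that
\[
\log\frac{\gamma_j}{\gamma_{j-1}}=\log\frac{\det H_j}{\det H_{j-1}}+O\Big(\frac{\epsilon_{j-1}}{d_{j-1}}\Big).
\]
Moreover, $\gamma_j=w_j\det(w_jP_j^{-1})$ gives
\[
\log w_j=\log\gamma_j-\log\det H_j+O(\epsilon_j).
\]
The determinants cancel on summation, leaving
\begin{equation}
|\log(w_k/w_l)|\le C\epsilon_l,\qquad a\le l\le k.\label{eq:weights}
\end{equation}
In particular, $w_k=1+O(\delta^{1/4})$. Also $|p_k|^2\le Cq_k/d_k\le C\delta^{1/4}$. For small $\delta$, the next step is therefore executed, $w_{k+1}\in[1/2,2]$, and $\|P_{k+1}^-\|\le C/d_k\le d_k^{-1/2}$. This closes the induction and proves the stated bounds.

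\emph{Step 3: the expansion.} Implied constants may now be random. By (\ref{eq:weights}), $w_k=w_\infty+O(k^{-1/4})$ with $w_\infty>0$. Also $\Gamma_k\succeq ckI$ for large $k$, and
\begin{equation}
G_k=w_\infty\Gamma_k+O(k^{3/4}).\label{eq:Gasym}
\end{equation}
Together with (\ref{eq:restrict}), this proves (\ref{eq:idealcov}).

Write $G_k=q_kt^2-2t\psi_k^Tu+u^TM_ku$. This nonnegative form vanishes at $(1-h_k^Tp_k,p_k)$, so
\begin{equation}
M_kp_k=(1-h_k^Tp_k)\psi_k.\label{eq:normal}
\end{equation}
By (\ref{eq:stack}),
\begin{gather*}
\psi_j-\psi_{j-1}=w_jA_j^T\nu_j-w_j(|\nu_j|^2-\kappa_j)h_j,\\
|\nu_j|^2-\kappa_j=\nu_j^T(I-S_j^{-1})\nu_j+2\nu_j^TS_j^{-1}r_j-e_j.
\end{gather*}
Since $\ell_j=O(1/j)$ and $\sum j^{-7/5}|\nu_j|^2<\infty$, one has $\sum_{j\le k}w_j\ell_j|\nu_j|^2=O(k^{2/5})$. The sums of $w_j\nu_j^TS_j^{-1}r_j$, with or without the factor $h_j$, have conditional variance $O(1+E_{a,k})=O(k^{3/4})$. By the strong law they are $O(k^{2/5})$. Summing (\ref{eq:inc}) at $(1,0)$ and using $q_k\ge0$ now gives $E_{a,k}=O(k^{2/5})$. Hence
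\[
\psi_k=\sum_{j\le k}w_jA_j^T\nu_j+O(k^{2/5}).
\]

The limit $w_\infty$ is not predictable, so it is substituted in two stages. Let $\bar\jmath$ be the largest power of two not exceeding $j$. The sum of $(w_j-w_{\bar\jmath})A_j^T\nu_j$ has conditional variance $O(k^{1/2})$, so it is $O(k^{2/5})$. The sum of $(w_{\bar\jmath}-w_\infty)A_j^T\nu_j$ over any initial part of the $i$th dyadic block is $O(2^{-i/4}2^{3i/5})$, because $\sum_{j\le k}A_j^T\nu_j=O(k^{3/5})$. Therefore
\[
\psi_k=w_\infty\sum_{j\le k}A_j^T\nu_j+O(k^{2/5}).
\]
Equations (\ref{eq:Gasym}) and (\ref{eq:normal}) give first $p_k=O(k^{-2/5})$ and then (\ref{eq:ideal}).
\end{IEEEproof}

The next lemma applies far from the true state. Given $a$ and $K\ge1$, put
\begin{equation}
D=\|G_a\|,\qquad b=\min\{k:W_{a,k}\ge KD\}.\label{eq:run}
\end{equation}
The steps in $(a,b]$ form the \emph{$K$-block} from $a$. The event $\{b=j\}$ belongs to $\F_{j-1}$, and $b$ is finite unless the filter halts. Step $j$ is called \emph{$L$-tame} if $\EE[\log^+\det P_j\mid\F_{j-1}]\le L$.

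\begin{lemma}\label{lem:run}
For $K,L\ge1$ and $0<\varepsilon\le1$ there are $\theta=\theta(K,L,\varepsilon)>0$ and a quieted measure $\PP'$, with $\PP\ge\theta\PP'$, under which the following hold. First, $|\nu_b|,|\nu_{b+1}|\le\varepsilon$. Second, with probability at least $0.9$, one has $\Xi_{a,k}\le\varepsilon D$ for every $k<b$ such that all steps in $(a,k]$ are $L$-tame.
\end{lemma}
\begin{IEEEproof}
Fix a small $\eta>0$. Select the steps $b$ and $b+1$, and the steps in $(a,b)$ with $w_j>\eta D$. There are at most $2+K/\eta$ of them. Quiet them to level $\varepsilon/(CK)$, with $C$ large. By Lemma \ref{lem:noise}(ii), the selected steps before $b$ contribute at most $\varepsilon D/2$ to $\Xi$.

Let $\mathcal I$ be the predictable set of unselected $L$-tame steps $j\in(a,b)$ with $\Xi_{a,j-1}\le\varepsilon D$. For $j\in\mathcal I$, Lemma \ref{lem:noise}(i) gives $\|G_{j-1}\|\le CKD$. Thus
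\[
\gamma_j=w_j\det(w_j\Pi_j+w_jA_j^TA_j)\le(CKD)^4.
\]
For $i\ge0$, consider the steps of $\mathcal I$ with $2^{-i-1}<w_j/(\eta D)\le2^{-i}$, and let $j_i$ be the first, if there is one. By (\ref{eq:gamma}) and (\ref{eq:ell}), the sum of $\ell_j$ over these steps is at most
\[
1+\log\frac{(CKD)^4}{\gamma_{j_i}}\le1+4\log\frac{2^{i+1}CK}{\eta}+\log^+\det P_{j_i}.
\]
The last term has expectation at most $L$, because $j_i$ is chosen predictably and is tame. Summing over $i$ gives
\[
\EE'\sum_{\mathcal I}w_j\ell_j\le C\eta D\big(L+\log(K/\eta)\big).
\]
Apply Lemma \ref{lem:noise}(iii) with $\bar w=\eta D$, $x=\varepsilon D/8$ and $\beta=\varepsilon/(4K)$. If $\eta$ is small in terms of $K,L,\varepsilon$, then $\Xi_{\mathcal I_k}\le\varepsilon D/2$ for all $k$ with probability at least $0.9$. Subadditivity and induction on $k$ finish the proof.
\end{IEEEproof}

\medskip\noindent\textit{A. Proof of Theorem 1}

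Let $\mathcal S$ be the event that the filter halts or converges ideally. Since halting belongs to $\mathcal S$, it is counted as a favorable outcome in all the probability bounds below. Fix $x_0>0$ for which the bound in (\ref{eq:sb}) is at most $0.05$. Three consequences of (\ref{eq:geom}) are needed.

(F1) \emph{One has $\|N_{\mathcal I}\|\le CW_{\mathcal I}$, and the middle eigenvalue of $N_{\mathcal I}$ is at least $cW_{\mathcal I}$.} Indeed, $\sum_{\mathcal I}w_jn_jn_j^T$ has trace $W_{\mathcal I}$, so its middle eigenvalue is at most $W_{\mathcal I}/2$.

(F2) \emph{Let $N^\circ\succeq0$ have middle eigenvalue at least $cD$ and lowest unit eigenvector $z$. If $N\succeq N^\circ$, $\|N\|\le CD$ and $z^TNz\ge cD$, then $N\succeq c'DI$ with $c'=c'(c,C)>0$.} Indeed, for a unit vector $u=\alpha z+z'$ with $z'\perp z$, the quantity $|u|_N/\sqrt D$ is at least both $\sqrt c\,|z'|$ and $\sqrt c\,|\alpha|-\sqrt C\,|z'|$.

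(F3) \emph{If $\|\Pi_j\|\ge\lambda>0$, then step $j$ is $L$-tame for an $L$ determined by $\lambda$.} To see this, let $z$ be a top unit eigenvector of $\Pi_j$. Taking the Schur complement of the entry in direction $n_j$ gives
\[
\det(\Pi_j+A_j^TA_j)\ge c\,n_j^T\Pi_jn_j\ge c\lambda(z^Tn_j)^2.
\]
By (\ref{eq:sb}), $\log(1/|z^Tn_j|)$ has bounded conditional mean.

For a small constant $\varepsilon$, call a time $k$ \emph{clean} if
\[
\|G_k-N_{k_0,k}\|\le\varepsilon W_{k_0,k}\quad\text{for some }k_0<k.
\]

\emph{Step 1: at clean times $a$, the probability $\PP(\mathcal S\mid\F_a)$ is bounded below.} The constants $c,C$ in this step do not depend on $\varepsilon$. Let $k_0$ witness that $a$ is clean. By (F1), $D=\|G_a\|$ is comparable to $W_{k_0,a}$, and $q_a\le C\varepsilon D$.

Consider the $1$-block from $a$. If $a\le k<b$ and $\Xi_{a,k}\le\varepsilon D$, then
\begin{equation}
\|G_k-N_{k_0,k}\|\le C\varepsilon D.\label{eq:clean}
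\end{equation}
By (\ref{eq:restrict}) and (F1), this implies $\|w_{k+1}\Pi_{k+1}\|\ge cD$. If also $k+1<b$, then $w_{k+1}\le D$, so step $k+1$ is $L$-tame for a fixed $L$ by (F3). Apply Lemma \ref{lem:run} with this $L$. By induction, with $\PP'$-probability at least $0.9$, one has $\Xi_{a,b-1}\le\varepsilon D$, and (\ref{eq:clean}) holds at $k=b-1$.

The last weight $w_b$ may be arbitrarily large. Define predictable truncated weights by $\tilde w_j=w_j$ for $a<j<b$ and $\tilde w_b=D-W_{a,b-1}\le w_b$. Their sum is $D$. Let $z$ be a lowest unit eigenvector of $N_{k_0,a}$. By (\ref{eq:sb}) and Markov's inequality, with $\PP'$-probability at least $0.9$, the steps with $|A_jz|\ge x_0$ carry at least half of the truncated weight. Then (F2) gives
\begin{equation}
N_{k_0,b-1}+\tilde w_bA_b^TA_b\succeq cDI.\label{eq:rank}
\end{equation}

By (\ref{eq:inv}) and (\ref{eq:square}), $p_b$ minimizes
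\[
\varphi(u)=G_{b-1}(1-h_b^Tu,u)+w_b|A_bu-\nu_b|^2.
\]
There is a solution of $A_bu=\nu_b$ with $|u|\le C\varepsilon$, and at this point $\varphi\le C\varepsilon D$. On the other hand, (\ref{eq:clean}), (\ref{eq:rank}) and
\[
w_b|A_bu-\nu_b|^2\ge\tilde w_b\big(\tfrac12|A_bu|^2-\varepsilon^2\big)
\]
give $\varphi(u)\ge cD|u|^2-C\varepsilon D(1+|u|^2)$ for all $u$. Hence $|p_b|^2\le C\varepsilon$, and so $w_{b+1}/w_b\in[1/2,2]$.

With $\PP'$-probability at least $0.9$, $|A_{b+1}n_b|\ge x_0$. In that case $A_b^TA_b+A_{b+1}^TA_{b+1}\succeq cI$ by (F2). On the intersection of the three events, (\ref{eq:rank}) and Lemma \ref{lem:noise}(i),(ii) give
\begin{gather*}
N_{k_0,b+1}\succeq c(D+w_b)I,\\
\|G_{b+1}-N_{k_0,b+1}\|\le C\varepsilon(D+w_b).
\end{gather*}
By (\ref{eq:restrict}) and (\ref{eq:pV}), $\|P_{b+1}\|\le C$ and $V_{b+1}\|P_{b+1}\|\le C\varepsilon$. Fix $\varepsilon$ so small that Lemma \ref{lem:capture} applies. The three events occur together with $\PP$-probability at least $0.7\theta$, which proves the claim.

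\emph{Step 2: two ways to reach a clean time.} For a $K$-block, Lemma \ref{lem:noise}(i) gives $\|G_b-N_{a,b}\|\le C(D+\Xi_{a,b})$. Fix $K$ so large that
\begin{equation}
\Xi_{a,b}\le D+W_{a,b}/K\quad\Longrightarrow\quad b\text{ is clean}.\label{eq:criterion}
\end{equation}
Fix any $\lambda>0$, and suppose that $w_{a+1}\ge KD$ or $\gamma_a\ge\lambda D^4$. In the first case $b=a+1$. In the second, for $a<j<b$,
\[
\|\Pi_j\|^3\ge\det\Pi_j=\gamma_{j-1}/w_j^4\ge\lambda/K^4.
\]
In both cases all steps in $(a,b)$ are tame, with a constant determined by $\lambda$. Apply Lemma \ref{lem:run} with its small parameter equal to $1/(CK)$, and apply Lemma \ref{lem:noise}(ii) at step $b$. The hypothesis of (\ref{eq:criterion}) then holds with probability bounded below in terms of $\lambda$. By Step 1, $\PP(\mathcal S\mid\F_a)$ is bounded below as well.

By L\'evy's law, $\PP(\mathcal S\mid\F_k)\to0$ almost surely outside $\mathcal S$. Hence, almost surely outside $\mathcal S$,
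\begin{equation}
\begin{gathered}
\text{only finitely many times are clean},\\
w_{k+1}<K\|G_k\|\text{ for large }k,\qquad\gamma_k/\|G_k\|^4\to0.
\end{gathered}\label{eq:bad}
\end{equation}

\emph{Step 3: the conditions (\ref{eq:bad}) are incompatible.} Divide time into consecutive $K$-blocks $(a_i,a_{i+1}]$, with $a_0=0$, and let
\[
\Lambda_i=\log(\gamma_{a_{i+1}}/\gamma_{a_i})\ge0.
\]
An upper bound on the average of $\Lambda_i$ is derived first. For block $i$, with $a,b,D$ as in (\ref{eq:run}), put
\[
Y_i=\Big(1+\frac CD\sum_{a<j<b}w_j(1+|\nu_j|^2)\Big)\big(1+CK(1+|\nu_b|^2)\big).
\]
Then $\EE[Y_i\mid\F_{a_i}]\le\exp B$ for a constant $B>0$. The nonnegative supermartingale $\exp(-Bn)\prod_{i<n}Y_i$ is almost surely bounded. Under (\ref{eq:bad}), Lemma \ref{lem:noise}(iv) gives $\|G_{a_{i+1}}\|\le Y_i\|G_{a_i}\|$ for large $i$, and also $\gamma_{a_n}\le\|G_{a_n}\|^4$ for large $n$. Therefore
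\begin{equation}
\sum_{i<n}\Lambda_i\le4Bn+O(1).\label{eq:budget}
\end{equation}

Next, it is shown that for some $\lambda>0$, a block with $\gamma_a\le\lambda D^4$ ends at a clean time or has $\Lambda_i\ge10B$, with conditional probability at least $0.8$. For $0<\eta\le1$, let
\[
\mathcal I=\{a<j\le b:\ w_j\le\eta D,\ \log(\gamma_{j-1}/\gamma_a)\le10B\}.
\]
By (\ref{eq:gamma}) and (\ref{eq:ell}), $\sum_{\mathcal I}w_j\ell_j\le\eta D(10B+1)$. Also $W_{\mathcal I}\le2KD$. Apply Lemma \ref{lem:noise}(iii) with $x=D/4$ and $\beta=1/(4K)$, and fix $\eta$ so small that $\Xi_{\mathcal I}\le D$ except with probability $0.1$. On this event, if $\Lambda_i<10B$ and no weight in the block exceeds $\eta D$, then $\mathcal I=(a,b]$, and $b$ is clean by (\ref{eq:criterion}).

If some weight in the block exceeds $\eta D$, let $j$ be the first such step, and let $z$ be a top unit eigenvector of $P_j^-$. By (\ref{eq:inv}),
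\[
\det S_j\ge\|P_j^-\|\,|A_jz|^2\ge(w_j^4/\gamma_{j-1})^{1/3}|A_jz|^2.
\]
Since $\gamma_{j-1}\ge\gamma_a$, it follows that
\[
\gamma_j/\gamma_a\ge(\eta^4/\lambda)^{1/3}|A_jz|^2.
\]
The step $j$ is chosen predictably, so the probability that it exists and has $|A_jz|<x_0$ is at most $0.1$. Choosing $\lambda$ with $(\eta^4/\lambda)^{1/3}x_0^2\ge\exp(10B)$ proves the assertion.

Thus, with conditional probability at least $0.8$, block $i$ starts with $\gamma_a>\lambda D^4$, ends at a clean time, or has $\Lambda_i\ge10B$. By the strong law, the lower frequency of such blocks is at least $0.8$. Under (\ref{eq:bad}), only the last alternative is available for large $i$. Hence $\sum_{i<n}\Lambda_i\ge8Bn-o(n)$, contradicting (\ref{eq:budget}). So $\PP(\mathcal S)=1$, which is (i).

\emph{Step 4: parts (ii) and (iii).} Fix a realization of the motion and the noise. Each $\rho_k$ is a rational function of $(\hat\xi_0,\Sigma_0)$. It tends to one as $(\hat\xi_0,\Sigma_0)\to(\xi_0,0)$, because the first $k$ gains then tend to zero. Its zero set therefore has Lebesgue measure zero, and Fubini's theorem gives (ii).

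In the setting of (iii), condition on the motion. The Fisher information for the displacement $u$ in (\ref{eq:chart}) is $\Gamma_k/\sigma^2$, so the Cram\'er--Rao bound for $\xi_k$ is $\sigma^2J_k\Gamma_k^{-1}J_k^T$. The leading term in (\ref{eq:ideal}) is a centered Gaussian vector with exactly this covariance, whose eigenvalues are of order $1/k$. Equations (\ref{eq:ideal}) and (\ref{eq:idealcov}) and Slutsky's lemma give (iii). \hfill$\blacksquare$

\medskip\noindent\textit{B. Proof of Theorem 2}

Fix $L\ge2$. Call step $j$ \emph{regular} if it is executed and $|p_{j-1}|$, $|p_j^-|$ and $\|P_j^-\|$ are at most $L$. A regular step is $(3\log L)$-tame. Since $\rho_j=1+g_j^Tp_{j-1}$ and $1/\rho_j=1-g_j^Tp_j^-$, it also satisfies $\vartheta^{-1}\le w_j/w_{j-1}\le\vartheta$, where $\vartheta=(1+CL)^2$.

Consider the $K$-block from a time $a\ge1$, and suppose that all its steps are regular. Since $P_a^{-1}\succeq A_a^TA_a$, one has $w_a\le CD$. If $K$ is large in terms of $L$, the block therefore has at least $T$ steps. Split it into intervals with lengths in $[T,2T)$. Within each interval the weights differ by a factor of at most $\vartheta^{2T}$, so Assumption 4 gives
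\[
N_{a,b}\succeq\mu'KDI,\qquad\mu'=\mu\vartheta^{-2T}/(2T).
\]
Also $w_b\le C\vartheta KD$. Apply Lemma \ref{lem:run} with $\varepsilon=1/(\vartheta K)$. On its favorable event, $\Xi_{a,b}\le CD$. Lemma \ref{lem:noise}(i), (\ref{eq:restrict}) and (\ref{eq:pV}) then give
\[
V_b\|P_b\|\le\frac{C}{\mu'K-C},\qquad\|P_b\|\le L.
\]
For large $K$, Lemma \ref{lem:capture} applies at time $b$.

Hence the event that some step is irregular or the filter converges ideally has conditional probability, given $\F_a$, bounded below uniformly in $a$. By L\'evy's law it has probability one. By (\ref{eq:geom}), on the event in the theorem all steps are regular for some integer $L$. Taking the union over $L$ completes the proof. \hfill$\blacksquare$

\medskip\noindent\textit{C. Proof of Corollary 1}

At a restart time $a$, one has $\|P_a\|\le L$ for a constant $L\ge1$ determined by $\Sigma^\circ$ and $\mathcal Y$. The new estimate is close enough to $\xi_a$ that $V_a\|P_a\|\le\varepsilon_L$ with probability bounded below. Choose $L_0$ so that the bounds in Lemma \ref{lem:capture}, transformed by $J_k$, never trigger a restart. Each restart is then the last with conditional probability bounded below, so there are almost surely finitely many.

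The final attempt is bounded and never halts. Theorem 2, applied from the initial time and from each restart time, gives the expansions for this attempt. The omitted initial terms change $\Gamma_k$ and $\sum_jA_j^T\nu_j$ by $O(1)$, which does not affect (\ref{eq:ideal}) or (\ref{eq:idealcov}). \hfill$\blacksquare$

\end{document}
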